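\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\paragraph}[1]{\par\vspace{.05in}\noindent\textbf{#1.~~}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\md}{\operatorname{mid}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Nc}{N^{\mathrm{cvx}}}

\title{Convex Universal Approximation for Neural Networks}
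\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most abstract interpreters for neural networks describe the reachable states by a convex set: a box, a zonotope, or a polyhedron. The interval universal approximation theorem says that every continuous function has a network on which even boxes are almost exact, but its networks are exponentially large. We study what precision costs when the analysis may use arbitrary convex sets.

First, we prove the \emph{polyhedral universal approximation} (PUA) theorem. Any ReLU network can be rewritten, in time polynomial in its description and in $\log(1/\delta)$, into a ReLU network on which the classical polyhedra domain, applied one neuron at a time, recovers the range of the original network within $\delta$ on every input box. The known hardness of range approximation therefore does not prevent efficient construction of universal approximators. For polyhedra, all of that hardness lies in running the analysis.

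Second, we show that convexity has a cost that no activation function removes. By the Kolmogorov--Arnold theorem, every continuous function of $m$ variables is computed exactly by $O(m^2)$ neurons. For every $m\ge2$ we construct a $C^\infty$ function for which precision $\delta$, in \emph{any} convex domain, requires $\Omega(\log\log(1/\delta))$ gates. This holds even if affine operations are free and each gate is an arbitrary function of $m-1$ variables. Thus Hilbert's conjecture that superpositions of functions of fewer variables do not suffice becomes true once the superposition must be verifiable with convex invariants.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Approximation and verification}
The universal approximation theorem provides a network that is close to a given continuous function $f$ at every point. A verifier asks for more. It receives a \emph{set} of inputs, such as all small perturbations of an image, and must bound the outputs of the network on that set. Abstract interpretation \citep{cousot77} does this by pushing a simple superset of the reachable states through the network, one operation at a time. The bounds depend on how the network is written. Two networks for the same function can receive very different bounds.

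\paragraph{Interval universal approximation}
\citet{baader20} showed that this dependence can be exploited. For every continuous $f$ on a cube and every $\delta>0$, there is a ReLU network whose interval bounds are within $\delta$ of the range of $f$ on every box. \citet{wang22} extended this \emph{interval universal approximation} (IUA) theorem to all squashable activations. Both constructions are exponential in the input dimension. Wang et al.\ also proved that approximating the range of a network is $\mathsf{NP}$-hard and $\mathsf{coNP}$-hard, and concluded that universal approximators cannot be built efficiently, whichever abstract domain is used.

\paragraph{The power of polyhedra}
That argument bounds the cost of building the network and analyzing it \emph{together}. For intervals the analysis is cheap, so the construction must be expensive. For the polyhedra domain of \citet{cousot78}, the most precise convex domain, the argument says nothing about the construction. Polyhedra do lose precision, already on a network with two neurons (Example~\ref{ex:loss}), and this loss is due to convexity alone. Our first question is whether it can be repaired cheaply.

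\begin{tcolorbox}
Can every network be rewritten efficiently so that convex invariants, with no case splitting, are enough to verify it?
\end{tcolorbox}

The answer is yes. Our compiler runs in polynomial time, produces an ordinary ReLU network, and works for all input boxes at once. The difficulty is that a convex invariant contains \emph{mixtures} of executions, and a neuron applied to a mixture returns a value that belongs to no execution. The compiled network detects mixtures and tries again. A failed attempt always exposes more of the mixture, and this bounds the number of attempts.

\paragraph{The limits of convexity}
The overhead of our compiler grows as $\delta\to0$. For pointwise approximation, dependence on $\delta$ can be avoided by a suitable choice of activation. \citet{kolmogorov57} and \citet{arnold57}, refuting the conjecture in Hilbert's thirteenth problem, showed that every continuous function is a superposition of bounded size. \citet{maiorov99} deduced that there is a single analytic, increasing, bounded activation for which networks of fixed size are universal approximators. This activation is squashable, so the IUA theorem applies to it. Our second question is whether the two theorems can be combined.

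\begin{tcolorbox}
Is there any convex abstract domain, and any choice of activation functions, for which networks of fixed size are verifiable universal approximators?
\end{tcolorbox}

The answer is no, already in dimension two. In dimension $m$ it remains no when gates may be arbitrary functions of $m-1$ variables with exact transformers. This is sharp, because one gate of $m$ variables can be $f$ itself.

\paragraph{Contributions}
\begin{enumerate}
\item We define the convex semantics of a network, which is at least as precise as every gate-by-gate convex analysis, and give three rules for reasoning about it. (Section~\ref{sec:convex})
\item We prove the PUA theorem. A Boolean circuit that evaluates $f$ can be turned, in polynomial time, into a ReLU network whose polyhedral bounds are $\delta$-close to the range of $f$ on every box. (Sections~\ref{sec:pua} and~\ref{sec:pua-proof})
\item We prove a lower bound of $\Omega(\log\log(1/\delta))$ gates that holds for all convex domains, all depths, and all gates of fewer than $m$ variables. (Sections~\ref{sec:limits} and~\ref{sec:limits-proof})
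\item We deduce that a robust network can be converted in polynomial time into one that is provably robust with polyhedra, at the same radius. (Section~\ref{sec:robust})
\end{enumerate}

\section{Convex Abstract Domains}\label{sec:convex}

\subsection{Networks and Their Convex Semantics}

\begin{definition}[Networks]
A \emph{network of arity $k$ and size $s$} on the input $\bx\in\R^m$ is a sequence of \emph{gates}
\[
\by_t:=\sigma_t\big(z_t(\bx,\by_1,\dots,\by_{t-1})\big),\qquad t=1,\dots,s,
\]
followed by an output, which is a real affine function of all the variables. Each $z_t$ is an affine map into $\R^k$, and each $\sigma_t:\R^k\to\R^k$ is an arbitrary function. In a \emph{ReLU network}, $k=1$ and every $\sigma_t$ is $\relu(z)=\max(0,z)$.
\end{definition}

Arity one gives the usual feed-forward networks, with skip connections and a free choice of activation at each neuron. A gate of arity $k$ can be an activation with $k$ arguments, or a group of $k$ neurons that the analysis treats jointly.

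\begin{definition}[Convex semantics]
For a box $B\subseteq\R^m$, let $C_0(B)=B$ and
\[
C_t(B)=\conv\big\{(\bp,\sigma_t(z_t(\bp)))\mid \bp\in C_{t-1}(B)\big\}.
\]
We write $\Nc(B)$ for the image of $C_s(B)$ under the output function of the network $N$.
\end{definition}

The sets $C_t(B)$ grow with $B$, and the projection of $C_t(B)$ onto the earlier variables is $C_{t-1}(B)$. For a ReLU network, they are the polytopes that the polyhedra domain computes when each neuron is written as ``if $z\ge0$ then $y:=z$ else $y:=0$'' and the two branches are joined.

\paragraph{Other convex domains}
Suppose an analysis produces convex sets $A_0\supseteq B,A_1,\dots,A_s$, where $A_t$ contains $(\bp,\sigma_t(z_t(\bp)))$ for all $\bp\in A_{t-1}$. By induction, $C_t(B)\subseteq A_t$. So a lower bound for the convex semantics applies to intervals, octagons, zonotopes, DeepPoly \citep{singh19a}, and the single-neuron linear programs of \citet{salman19}. It also applies to $k$-neuron relaxations \citep{singh19b} on disjoint groups of neurons.

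\begin{example}\label{ex:loss}
Let $y_1=\relu(x)$ and $y_2=\relu(x)$, with output $y_1-y_2$. This network computes zero. For $B=[-1,1]$, the set $C_1(B)$ contains $(x,y_1)=(0,\frac12)$, the average of the executions on $x=\pm1$. The second neuron returns $0$ on this state, so $\frac12\in\Nc(B)$.
\end{example}

\begin{definition}[$\delta$-convex approximation]
A network $N$ \emph{$\delta$-convex approximates} a continuous $f:[0,1]^m\to\R$ if, for every box $B\subseteq[0,1]^m$,
\[
[l+\delta,u-\delta]\subseteq\Nc(B)\subseteq[l-\delta,u+\delta],
\]
where $l=\min f(B)$ and $u=\max f(B)$.
\end{definition}

This is the definition of \citet{baader20} and \citet{wang22}, with the convex semantics in place of intervals. It suffices to prove the second inclusion. On singletons it gives $|N-f|\le\delta$, and the first inclusion follows because $\Nc(B)$ is convex and contains $N(B)$.

\subsection{Reasoning about ReLU Networks}

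Fix a network and a box $B$. A \emph{form} is an affine function of the variables. An inequality between forms \emph{holds} if it is true on $C_s(B)$. Equivalently, it is true on any $C_t(B)$ that includes its variables. For forms $a,b$, we write $\min(a,b)$ for $a-\relu(a-b)$, which costs one neuron. A form is \emph{earlier} than a neuron if it involves only variables created before that neuron.

\begin{lemma}[Proof rules]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(R1)] $\relu(z)\ge0$ and $\relu(z)\ge z$ hold. So do $\min(a,b)\le a$ and $\min(a,b)\le b$.
\item[(R2)] Let $F$ be earlier than the neuron in question. If $0\le F$ and $z\le F$ hold, then $\relu(z)\le F$ holds. If $F\le a$ and $F\le b$ hold, then $F\le\min(a,b)$ holds.
\item[(R3)] Let $F,a_1,b_1,\dots,a_r,b_r$ be earlier than all the neurons $\min(a_k,b_k)$. If $F\le\sum_{k\in S}a_k+\sum_{k\notin S}b_k$ holds for every $S\subseteq[r]$, then $F\le\sum_k\min(a_k,b_k)$ holds.
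\end{enumerate}
\end{lemma}

\begin{proof}
The conclusions of (R1) and (R2) are true on the set whose convex hull is taken, and they are affine, so they are true on the hull. For (R3), take the neurons in order of creation. Use (R2) to replace the choice between $a_k$ and $b_k$ by $\min(a_k,b_k)$, for each fixed choice of the terms that have not yet been replaced.
\end{proof}

The order of creation matters. In Example~\ref{ex:loss}, $y_2\le y_1$ holds and $y_1\le y_2$ does not.

\section{The Polyhedral Universal Approximation Theorem}\label{sec:pua}

We state the theorem for any function that a Boolean circuit can evaluate approximately. Circuits have binary AND gates and NOT gates, and numbers are written in binary.

\begin{tcolorbox}
\begin{theorem}[Polyhedral universal approximation]\label{thm:pua}
Let $f:[0,1]^m\to[0,1]$ be continuous, let $0<\delta<1$, and let $K\ge1$ be an integer. Assume that
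\begin{enumerate}
\item $|f(\bx)-f(\bx')|\le\delta/3$ whenever $\|\bx-\bx'\|_\infty\le2^{1-K}$, and
\item a circuit of size $c$ computes $f$ within $\delta/3$ at the points whose coordinates are multiples of $2^{-K-1}$.
\end{enumerate}
Put $J=\lceil\log_2(3/\delta)\rceil$ and $r=2(mK+J)$. Then a ReLU network with $O(Jr(c+r))$ neurons $\delta$-convex approximates $f$. It has rational weights and can be constructed from the circuit in time polynomial in $c$ and $r$.
\end{theorem}
\end{tcolorbox}

\begin{corollary}[Rewriting a network]\label{cor:compile}
Given a ReLU network $f$ on $[0,1]^m$ with rational weights, and given $\delta\in(0,1)$, we can construct a ReLU network that $\delta$-convex approximates $f$ in time polynomial in the bit length of $f$ and in $\log(1/\delta)$.
\end{corollary}

\begin{proof}
From the weights we obtain bounds on $|f|$ and on the Lipschitz constant of $f$ that have polynomially many bits. Rescale $f$ into $[0,1]$, and rescale $\delta$ accordingly. Then $K$ and $J$ are polynomial. The network can be evaluated at rational points in polynomial time, which gives the circuit. Apply Theorem~\ref{thm:pua} and undo the scaling.
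\end{proof}

\paragraph{Relation to the hardness of range approximation}
Corollary~\ref{cor:compile} does not give a fast verifier. The polytopes $C_t(B)$ may have exponentially many facets, and our proof uses exponentially many inequalities. By the theorem of \citet{wang22}, no polynomial-time analysis can have such a compiler unless $\mathsf P=\mathsf{NP}$. The corollary shows that the two structural restrictions on the analysis, convexity and one neuron at a time, cost only a polynomial in network size.

\section{Proof of the PUA Theorem}\label{sec:pua-proof}

The network converts its input into bits, computes the bits of the output one by one, and converts these back into a number. In a mixture of executions the bits may be fractional. We use this to our advantage: if a bit is fractional and the earlier bits are not, then $B$ essentially contains the point at which that bit switches, and $f$ may be evaluated there.

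Throughout this section the box $B$ is fixed but arbitrary. The construction does not depend on it.

\subsection{From Numbers to Bits}

For a word $w\in\{0,1\}^j$, let $0.w=\sum_{i\le j}2^{-i}w_i$ and $\md(w)=0.w+2^{-j-1}$. Given forms $b_1,b_2,\dots$, define the form
\[
\Delta_w=\sum_{i:\,w_i=0}b_i+\sum_{i:\,w_i=1}(1-b_i),
\]
which measures how far the first $j$ of them are from $w$.

\begin{definition}[Tracking]
Let $[l,u]$ be an interval that meets $[0,1]$, and let $M\ge1$. The forms $b_1,\dots,b_K$ \emph{track $[l,u]$ with constant $M$} if $0\le b_j\le1$ holds for all $j$ and, for all $j\le K$ and $w\in\{0,1\}^{j-1}$:
\begin{itemize}
\item if $\md(w)>u$, then $b_j\le M\Delta_w$ holds;
\item if $\md(w)<l$, then $1-b_j\le M\Delta_w$ holds.
\end{itemize}
\end{definition}

\begin{lemma}[Encoder]\label{lem:enc}
From an input $x$, we can compute with $2K$ neurons forms $b_1,\dots,b_K$ with the following property. If $x$ ranges over $[l,u]\subseteq[0,1]$, then they track $[l-2^{-K},u+2^{-K}]$ with constant $2^K$.
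\end{lemma}

\begin{proof}
Let $M=2^K$ and
\[
z_j=\tfrac12+M\Big(x-2^{-j}-\sum_{i<j}2^{-i}b_i\Big),\qquad b_j=\relu(\min(1,z_j)).
\]
By (R1) and (R2), $0\le b_j\le1$. Hence, for $w$ of length $j-1$, the form $z_j$ differs from $\frac12+M(x-\md(w))$ by at most $M\Delta_w$. If $\md(w)>u+2^{-K}$, then $z_j\le M\Delta_w$, and (R1), (R2) give $b_j\le M\Delta_w$. If $\md(w)<l-2^{-K}$, then $z_j\ge1-M\Delta_w$, and (R2), (R1) give $b_j\ge1-M\Delta_w$.
\end{proof}

\paragraph{Flags}
A bit $b_j$ has two \emph{flags}: the flag $(j,1)$ with value $b_j$, and the flag $(j,0)$ with value $1-b_j$. Number all the flags under consideration, and call their values $e_1,\dots,e_r$. For $S\subseteq[r]$ write $e(S)=\sum_{k\in S}e_k$ and $S^c=[r]\setminus S$. Then $\Delta_w=e(T_w)$, where $T_w$ consists of the flags $(i,1-w_i)$.

We think of $S$ as a guess for the set of flags that are nonzero. Some guesses contradict inequalities that hold.

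\begin{definition}[Refuted sets]
A set $S$ is \emph{$M$-refuted} if $1\le M e(S^c)$ holds, or if $e_k\le Me(S^c)$ holds for some $k\in S$.
\end{definition}

For example, a set that contains neither flag of some bit is $1$-refuted.

To \emph{decode} $S$ with respect to $b_1,\dots,b_K$, start with the empty word $w$. While $|w|<K$ and $S$ contains exactly one flag $(j,\beta)$ of the next bit, append $\beta$ to $w$. When this stops, return $\dec(S)=\md(w)$.

\begin{lemma}\label{lem:dec}
Suppose that $b_1,\dots,b_K$ track $[l,u]$ with constant $M$, and that $S$ is not $M$-refuted. Then $\dec(S)\in[l-2^{-K},u+2^{-K}]$.
\end{lemma}

\begin{proof}
Suppose that $\dec(S)>u+2^{-K}$; the other case is symmetric. Let $w$ be the final word. We find a prefix $w'$ of $w$, of length $j-1<K$, such that $\md(w')>u$ and $(j,1)\in S$.

If $|w|<K$, take $w'=w$. The set $S$ contains both flags of bit $j$, since it would be refuted if it contained neither. If $|w|=K$, then $0.w>u\ge0$, so $w$ contains a $1$. Take the prefix $w'$ before the last $1$, for which $\md(w')=0.w$.

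By the decoding rule, $T_{w'}\cap S=\emptyset$. So $b_j\le M\Delta_{w'}\le Me(S^c)$ holds, and $S$ is refuted. This is a contradiction.
\end{proof}

\subsection{Evaluating a Circuit on Mixtures}

The next lemma is the main step. It evaluates a Boolean function of the set of nonzero flags, in such a way that refuted sets have no effect on the result.

\begin{lemma}[Circuit evaluation]\label{lem:circuit}
Let $g$ be a Boolean function on the subsets of $[r]$ with a circuit of size $c$. Let $M\ge1$ and $\Lambda=(2M(r+1))^r$. From forms $e_1,\dots,e_r$, we can compute with $O(r(c+r))$ neurons a form $o$ with the following properties. If $e_k\ge0$ for all $k$ and $e([r])\ge1$ hold, then $0\le o\le1$ holds, and for every $T\subseteq[r]$:
\begin{enumerate}
\item if every $S$ with $g(S)=1$ meets $T$ or is $M$-refuted, then $o\le\Lambda e(T)$ holds;
\item if every $S$ with $g(S)=0$ meets $T$ or is $M$-refuted, then $1-o\le\Lambda e(T)$ holds.
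\end{enumerate}
\end{lemma}

The network starts with one unit of undecided mass and works in $r$ rounds. Each round assigns part of the mass to the answer $1$, assigns part to the answer $0$, and passes on the rest. The circuit is run with the undecided mass playing the role of ``true''. A state that has already been decided therefore has zeros on all wires, and mixing with it does not disturb the others.

\begin{proof}
Let $A_t=(2M(r+1))^t$. We construct forms $\omega_0=1,\omega_1,\dots,\omega_r$ for which
\begin{equation}\label{eq:progress}
0\le\omega_t\le1,\qquad\text{and}\qquad \omega_t\le A_t\,e(S^c)\quad\text{whenever }|S|\le t.
\end{equation}
This holds for $t=0$ by assumption. We describe round $t$, writing $\omega=\omega_t$ and $A=A_t$.

\paragraph{Reading the flags}
Let $\bar e_k=\relu(\omega-Ae_k)$. By (R1) and (R2),
\begin{equation}\label{eq:bar}
0\le\bar e_k\le\omega\le\bar e_k+Ae_k .
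\end{equation}
For each $S\subseteq[r]$ define the nonnegative form
\[
D_S=\sum_{k\in S}\bar e_k+A\,e(S^c).
\]

\paragraph{Running the circuit}
Give input wire $k$ the form $\omega-\bar e_k$. Implement NOT by $a\mapsto\omega-a$ and AND by $\min$. We claim that if a wire computes the Boolean function $h$ and carries the form $a$, then $0\le a\le\omega$ holds and, for every $S$,
\[
a\le D_S\ \text{ if } h(S)=0,\qquad\qquad \omega-a\le D_S\ \text{ if } h(S)=1 .
\]
For input wires this follows from \eqref{eq:bar}. A NOT gate exchanges the two cases. At an AND gate the bounds $0\le a\le\omega$ follow from (R1) and (R2). If one of its inputs is false on $S$, the claim follows from (R1). If both are true, it follows from (R2) with $F=\omega-D_S$. In particular, the form $y$ on the output wire satisfies
\begin{equation}\label{eq:wire}
0\le y\le\omega\qquad\text{and}\qquad |y-\omega g(S)|\le MD_S\quad\text{for all }S .
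\end{equation}

\paragraph{Assigning the mass}
\emph{After} the circuit, compute
\[
\eta=\sum_k\min(\bar e_k,Ae_k),\qquad
\alpha_t=\relu(y-M\eta),\qquad
\beta_t=\relu(\omega-y-M\eta),
\]
and set $\omega_{t+1}=\omega-\alpha_t-\beta_t$. We have $0\le\eta\le D_S$ for all $S$. By (R2), $\alpha_t\le y$ and $\beta_t\le\omega-y$. With (R1), this gives $0\le\omega_{t+1}\le\omega$ and $\omega_{t+1}\le2M\eta$.

\paragraph{Progress}
Let $|S|\le t+1$ and $k\in S$. Applying \eqref{eq:progress} to $S\setminus\{k\}$ gives $\omega-Ae_k\le Ae(S^c)$, so $\bar e_k\le Ae(S^c)$ by (R2). Hence
\[
\omega_{t+1}\le2MD_S\le2M(r+1)A\,e(S^c),
\]
which is \eqref{eq:progress} for $t+1$. Taking $S=[r]$ at the end gives $\omega_r=0$. Define $o=\sum_t\alpha_t$. Then $1-o=\sum_t\beta_t$, so $0\le o\le1$.

\paragraph{Correctness}
Let $T$ be as in statement (1). We claim that in each round
\begin{equation}\label{eq:sound}
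y\le MD_S+A\,e(T)\qquad\text{for every }S .
\end{equation}
If $g(S)=0$, this follows from \eqref{eq:wire}. Otherwise, we use $y\le\omega$ and distinguish three cases.
\begin{itemize}
\item If $k\in S\cap T$, then $\omega\le\bar e_k+Ae_k\le D_S+Ae(T)$.
\item If $k\in S$ and $e_k\le Me(S^c)$ holds, then $\omega\le\bar e_k+AMe(S^c)\le MD_S$.
\item If $1\le Me(S^c)$ holds, then $\omega\le1\le MD_S$.
\end{itemize}
This proves \eqref{eq:sound}. Rule (R3) turns it into $y-M\eta\le Ae(T)$, and (R2) gives $\alpha_t\le A_te(T)$. Since $\sum_{t<r}A_t\le\Lambda$, statement (1) follows. Statement (2) follows in the same way, with $\omega-y$ and $\beta_t$ in place of $y$ and $\alpha_t$.
\end{proof}

\subsection{From Bits to Numbers}

When the tracking constant is large, the sum $\sum_j2^{-j}b_j$ need not lie near the tracked interval. We use instead a recursion that discards the lower bits as soon as a higher bit is fractional.

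\begin{lemma}[Decoder]\label{lem:out}
Let $\Lambda\ge1$. From forms $o_1,\dots,o_J$, we can compute with $2J$ neurons a form $v$ with the following property. If the $o_j$ track $[l,u]$ with constant $\Lambda$, then $l-2^{-J}\le v\le u+2^{-J}$ holds.
\end{lemma}

\begin{proof}
Let $\Gamma_j=(2\Lambda)^{J-j}$ and $v_J=\frac12$. For $j=J,\dots,1$, let
\[
v_{j-1}=\tfrac12\min(1,\,v_j+\Gamma_jo_j)+\tfrac12\relu\big(v_j-\Gamma_j(1-o_j)\big),
\]
and put $v=v_0$. By induction, $0\le v_j\le1$. For $w\in\{0,1\}^j$ with $0.w\le u$, let $\theta_w=2^j(u+2^{-J}-0.w)\ge0$. We show by downward induction on $j$ that
\begin{equation}\label{eq:decoder}
v_j\le\theta_w+\Gamma_j\Delta_w
\end{equation}
holds for all such $w$. For $j=J$ we have $\theta_w\ge1$. Now let $w$ have length $j-1$, with $0.w\le u$.

\emph{Case 1:} $\md(w)\le u$. Apply \eqref{eq:decoder} to $w1$, for which $\theta_{w1}=2\theta_w-1$ and $\Delta_{w1}=\Delta_w+1-o_j$. By (R2), the ReLU is at most $2\theta_w-1+\Gamma_j\Delta_w$. The minimum is at most $1$. So $v_{j-1}\le\theta_w+\frac12\Gamma_j\Delta_w$.

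\emph{Case 2:} $\md(w)>u$. Then $o_j\le\Lambda\Delta_w$. Apply \eqref{eq:decoder} to $w0$, for which $\theta_{w0}=2\theta_w$ and $\Delta_{w0}=\Delta_w+o_j$. The minimum is at most $2\theta_w+(1+2\Lambda)\Gamma_j\Delta_w$. Since $v_j\le1\le\Gamma_j$, rule (R2) bounds the ReLU by $\Lambda\Gamma_j\Delta_w$. So $v_{j-1}\le\theta_w+2\Lambda\Gamma_j\Delta_w$.

For the empty word, \eqref{eq:decoder} says that $v\le u+2^{-J}$. The forms $1-v_j$ and $1-o_j$ satisfy the same recursion, with the two neurons exchanging roles, and the forms $1-o_j$ track $[1-u,1-l]$. This gives the lower bound.
\end{proof}

\subsection{Completing the Proof}

Let $M=2^K$ and $\Lambda=(2M(r+1))^r$, and write $f(B)=[l,u]$. Apply the encoder to each of the $m$ inputs. For a set $S$ of flags, let $\bx(S)$ be the point obtained by decoding each coordinate, and let $\tilde f(S)$ be the value that the given circuit returns at $\bx(S)$. If $S$ is not $M$-refuted, then $\bx(S)$ is within $2^{1-K}$ of $B$, by Lemmas~\ref{lem:enc} and~\ref{lem:dec}. Hence
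\[
\tilde f(S)\in I:=[\,l-\tfrac23\delta,\ u+\tfrac23\delta\,].
\]

We compute $o_1,\dots,o_J$ in turn. To obtain $o_j$, apply Lemma~\ref{lem:circuit} to the flags of all input bits and of $o_1,\dots,o_{j-1}$. There are at most $r$ of these flags. Use the function
\[
g_j(S)=1\quad\Longleftrightarrow\quad \tilde f(S)\ge\md(w(S)),
\]
where $w(S)\in\{0,1\}^{j-1}$ has a $1$ in position $i$ exactly when $S$ contains the flag with value $o_i$. This function has a circuit of size $O(c+r)$.

Fix $w\in\{0,1\}^{j-1}$, and let $T_w$ refer to the flags of the $o_i$. If $S$ misses $T_w$ and is not refuted, then $w(S)=w$ and $\tilde f(S)\in I$. So if $\md(w)>\max I$, every such $S$ has $g_j(S)=0$, and Lemma~\ref{lem:circuit} gives $o_j\le\Lambda\Delta_w$. If $\md(w)<\min I$, it gives $1-o_j\le\Lambda\Delta_w$. Thus $o_1,\dots,o_J$ track $I$ with constant $\Lambda$.

The output of the network is the form $v$ of Lemma~\ref{lem:out}. Since $2^{-J}\le\delta/3$, we get $\Nc(B)\subseteq[l-\delta,u+\delta]$. There are $O(Jr(c+r))$ neurons. All weights are explicit and have polynomially many bits. This proves Theorem~\ref{thm:pua}.\qed

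\section{Limits of Convex Approximation}\label{sec:limits}

We now allow arbitrary gates, so that computing $f$ is no longer an obstacle. By the theorem of \citet{kolmogorov57}, every continuous $f$ on $[0,1]^m$ can be written as
\[
f(\bx)=\sum_{j=1}^{2m+1}\Phi_j\Big(\sum_{i=1}^m\phi_{j,i}(x_i)\Big)
\]
with continuous $\Phi_j$ and $\phi_{j,i}$. This is a network of arity one and size $(m+1)(2m+1)$. Any larger size is therefore needed only for the sake of verification.

\begin{tcolorbox}
\begin{theorem}[No convex Kolmogorov--Arnold theorem]\label{thm:lower}
For every $m\ge2$ there are a $C^\infty$ function $f:[0,1]^m\to\R$ and a constant $c_m>0$ such that, for all sufficiently small $\delta>0$, every network of arity at most $m-1$ that $\delta$-convex approximates $f$ has at least
\[
c_m\log\log(1/\delta)
\]
gates. In particular, no finite network of arity at most $m-1$ satisfies $\Nc(B)=f(B)$ for all boxes $B$.
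\end{theorem}
\end{tcolorbox}

The gates may be discontinuous, may differ from each other, and may depend on $f$ and $\delta$. Weights and depth are unrestricted.

In the other direction, the construction of Section~\ref{sec:pua-proof} shows that with arbitrary gates the convex semantics does not suffer from the curse of dimensionality.

\begin{proposition}\label{prop:upper}
Let $f:[0,1]^m\to[0,1]$ be $1$-Lipschitz in the $\ell_\infty$-norm, and let $0<\delta\le1/2$. Then $f$ is $\delta$-convex approximated by a network of arity two with $O(m^2\log^3(1/\delta))$ continuous gates.
\end{proposition}

\begin{proof}
Follow Section~\ref{sec:pua-proof} with $K=J+1$, applying Lemma~\ref{lem:circuit} with $M=2^r$. That lemma uses the circuit only to obtain a form $y$ satisfying \eqref{eq:wire}. We obtain one with a single gate. Let $\langle S\rangle=\sum_{k\in S}2^{k-1}$, and let $\psi:\R\to[0,1]$ be $1$-Lipschitz with $\psi(\langle S\rangle)=g(S)$. Put
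\[
z=\sum_k2^{k-1}(\omega-\bar e_k),\qquad y=\omega\,\psi(z/\omega),
\]
with $y=0$ for $\omega\le0$. By \eqref{eq:bar}, on every state to which this gate is applied we have $0\le y\le\omega$ and $|y-\omega g(S)|\le|z-\omega\langle S\rangle|\le2^rD_S$. The inequalities in \eqref{eq:wire} are affine, so they survive the convex hull. The network has $O(Jr^2)$ gates.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:limits-proof}

A network can tell many boxes apart only if some gate performs a large table lookup. We defeat the gates one at a time. For each box in a large grid, we choose a mixture on which the argument of the next gate does not depend on one of the $m$ grid coordinates. The value of the gate then does not depend on that coordinate either. Mixing requires the boxes to be long in the other $m-1$ directions, and the gate determines which directions these are. The hard function offers random shapes of boxes, and the states built so far are too simple to avoid all of them.

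We fix $m\ge2$, and all implied constants may depend on $m$. By padding, we assume that the arity is exactly $m-1$.

\subsection{Convexity and Counting}

We use the \emph{colorful Helly theorem} of Lov\'asz \citep[see][]{barany82}. Let $\mathcal F_1,\dots,\mathcal F_m$ be finite nonempty families of convex sets in $\R^{m-1}$. If every choice of one set from each family has a common point, then all the sets in some $\mathcal F_\ell$ have a common point.

We also use a form of the fractional Helly theorem of \citet{katchalski79}. We include the standard proof \citep[Section~8.1]{matousek02}.

\begin{lemma}\label{lem:frac}
Let $K_1,\dots,K_n$ be compact convex sets in $\R^{m-1}$, possibly empty. Suppose that $m$ of them, chosen independently and uniformly, have a common point with probability $\alpha$. Then some point lies in at least $\alpha n/m$ of the sets.
\end{lemma}

\begin{proof}
Suppose the chosen sets intersect, and let $c$ be the lexicographically least point of the intersection. Apply Helly's theorem to these sets and the convex set of points that precede $c$. It shows that $c$ is already the least common point of some $m-1$ of the chosen sets. By symmetry, with probability at least $\alpha/m$ the first $m-1$ sets intersect and the last set contains their least common point. Fix the first $m-1$ sets by averaging.
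\end{proof}

\paragraph{Simple functions}
For $a\in[L]^m$, let $a_{-i}$ be $a$ without its $i$th coordinate. \emph{Tables of width $T$} are arbitrary functions $\varphi_1,\dots,\varphi_m:[L]^{m-1}\to\R^T$. The \emph{entries} of $a$ are the coordinates of $\varphi_1(a_{-1}),\dots,\varphi_m(a_{-m})$. A \emph{program} is a straight-line program over $\R$ with the instructions $+,-,\times,\div$ and $\operatorname{sign}$, where $x\div0=0$. Constants can be stored in the tables, and branching can be simulated with $\operatorname{sign}$.

A partial function $P:[L]^m\rightharpoonup\R^d$ is \emph{$T$-simple} if, for some tables of width $T$, a program of length $T$ decides from the entries of $a$ whether $P(a)$ is defined, and computes it if so.

We need the same notion for discrete functions of several points. Let $\mathcal X$ be a list of at most $L^{m^2}$ tuples, each consisting of the same number (at most $m^m$) of points of $[L]^m$. A map $\tau:\mathcal X\to\{0,\dots,m\}$ is \emph{$T$-simple} if, for some tables of width $T$, a program of length $T$ computes it from the entries of the points in the tuple. Here the program ends with $m$ sign instructions, and its value is the number of these that return $1$.

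\begin{lemma}\label{lem:count}
For fixed $\mathcal X$ and $L\ge2$, there are at most $\exp(O(T^2L^{m-1}\log L))$ maps $\tau$ that are $T$-simple.
\end{lemma}

\begin{proof}
We follow \citet{goldberg95}. There are $\exp(O(T\log(2T)))$ programs; fix one. Treat the $V=mTL^{m-1}$ table values as variables. For a given tuple, there are at most $3^T$ ways to fix the results of all sign instructions and of all tests for a zero divisor. Each way makes every computed value a quotient of polynomials of degree at most $D=2^T$. So $\tau$ is determined by the signs of at most $2T3^TL^{m^2}$ polynomials of degree at most $D$.

By the bound of \citet{warren68}, in the form given by Goldberg and Jerrum, $Q\ge V$ polynomials of degree at most $D$ in $V$ variables have at most $(8eDQ/V)^V$ sign vectors in $\{-1,0,1\}^Q$. Here this is $\exp(O(V(T+\log L)))$.
\end{proof}

\subsection{The Hard Tiling}

\paragraph{Boards}
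A \emph{board of side $L$} is a box with integer corners, each of whose edges is divided into $L$ intervals of equal integer length. Its \emph{cells} are the products of these intervals, indexed by $[L]^m$. The \emph{core} of a cell is obtained by moving each face inward by $1/2$. If one cell contains another, the same is true of their cores.

Suppose that $L=Rn^2$ with $R=n^{2m}$. Write each index in mixed radix as
\[
a_i=(\xi_i,u_i,v_i)\in[R]\times[n]\times[n],
\]
with $\xi_i$ most significant. The cells with a given $\xi$ form a \emph{block}, and those with given $\xi$ and $u$ form a \emph{zone}.

For a block $\xi$, a direction $\ell\in[m]$, and a value of $u_\ell$, the cells with these values make up a \emph{sub-board} of side $n$. In direction $\ell$ its intervals are the old ones, indexed by $v_\ell$. In each direction $i\ne\ell$ its intervals are indexed by $u_i$, and each is the union of $n$ old intervals. For fixed $\xi$ and $\ell$, the $n$ sub-boards tile the block.

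\paragraph{Samples}
A \emph{sample} consists of a zone and, for each direction $i$, a list $(v_{i,1},\dots,v_{i,m})\in[n]^m$, with repetitions allowed. Its $m^m$ cells are the cells of that zone with offsets $(v_{1,j_1},\dots,v_{m,j_m})$. There are at most $L^{m^2}$ samples.

\begin{lemma}[Random directions and labels]\label{lem:random}
There is a constant $C_0$ such that the following holds for all $T\ge1$, $0<\mu\le1$, and $n\ge(C_0T/\mu)^4$.
\begin{enumerate}
\item There is a map $\mathrm{dir}:[R]^m\to[m]$ with the following property. If a $T$-simple map $\tau$ on samples is nonzero on a fraction $\nu\ge\mu$ of them, then $\tau$ equals the direction of the sample's block on a fraction at least $\nu/(2m)$ of them.
\item There is a map $\mathrm{lab}:[n]^m\to\{1,2\}$ with the following property. If a $T$-simple map on $[n]^m$ is nonzero on a fraction at least $\mu$ of the points, then it differs from $\mathrm{lab}$ at some point where it is nonzero.
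\end{enumerate}
\end{lemma}

\begin{proof}
\textsc{Statement (1):} Choose the directions independently and uniformly. For fixed $\tau$, the fraction of agreeing samples is the average of $R^m$ independent variables in $[0,1]$, and its expectation is $\nu/m$. By Hoeffding's inequality, it is below $\nu/(2m)$ with probability at most $\exp(-\mu^2R^m/(2m^2))$. Since $L^{m-1}=R^m/n^2$, Lemma~\ref{lem:count} leaves $\exp(O(T^2R^m\log(n)/n^2))$ choices of $\tau$. For large $C_0$, the union bound is less than one.

\textsc{Statement (2):} Uniformly random labels agree with a fixed map at $\mu n^m$ given points with probability at most $2^{-\mu n^m}$. There are $\exp(O(T^2n^{m-1}\log n))$ maps, so the union bound is again less than one.
\end{proof}

\paragraph{The construction}
Fix $s\ge1$. Let $C$ be a sufficiently large constant, determined by the program lengths below, and put
\[
T_t=C^{t+1}s,\qquad \mu_0=1,\qquad \mu_{t+1}=\frac{\mu_t^{\,m^m}}{2m^2}.
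\]
Let $n_s=\lceil(C_0T_{s+1}/\mu_s)^4\rceil$ and $n_t=n_{t+1}^{2m+2}$ for $t<s$. Then
\begin{equation}\label{eq:size}
q_s:=n_0\le2^{2^{O(s)}} .
\end{equation}
The board of level $0$ is $[0,q_s]^m$ with unit cells. Boards of level $t$ have side $n_t$. For $t<s$, take $\mathrm{dir}_t$ from Lemma~\ref{lem:random} with $n=n_{t+1}$, $T=T_{s+1}$ and $\mu=\mu_s$. Divide each block $\xi$ of each board of level $t$ into its sub-boards in direction $\mathrm{dir}_t(\xi)$. These are the boards of level $t+1$.

Finally, label the cells of every board of level $s$ by the map $\mathrm{lab}$ for $n=n_s$. We call these cells \emph{tiles}. They tile $[0,q_s]^m$. A tile is \emph{positive} if its label is $1$, and \emph{negative} otherwise.

\subsection{Passing One Gate}

Fix a network of arity $m-1$ with $s$ gates. A \emph{position at time $t$} is a board of level $t$ together with a $T_t$-simple partial function $P$ on its cells, such that $P$ is defined on a fraction at least $\mu_t$ of the cells and
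\[
P(a)\in C_t(\core(a))\qquad\text{wherever it is defined.}
\]
We call these cells \emph{live}. At time $0$, let $P(a)$ be the center of the unit cell $a$. This is a position: since $m\ge2$, each coordinate of the center can be stored in a table.

\begin{lemma}\label{lem:step}
If there is a position at time $t<s$, then there is one at time $t+1$.
\end{lemma}

\begin{proof}
Let $n=n_{t+1}$. For a live cell $a$, let $z(a)=z_{t+1}(P(a))\in\R^{m-1}$ be the argument of the next gate.

\paragraph{Every live sample has a direction}
Call a sample live if all its cells are live. If a fraction $\rho$ of the cells of a zone is live, then a fraction at least $\rho^{m^m}$ of its samples is live, by Jensen's inequality applied once in each direction. By convexity, a fraction at least $\nu=\mu_t^{m^m}$ of all samples is live.

Consider a live sample. For a direction $\ell$ and $j\in[m]$, its $j$th \emph{slice} is the convex hull of the points $z(a)$, over the cells $a$ of the sample that use the offset $v_{\ell,j}$. Any choice of one slice in each direction has a common point, namely $z(a)$ for the cell that these choices specify. By the colorful Helly theorem, there is a direction in which all $m$ slices have a common point. Let $\tau$ be the least such direction, and let $\tau=0$ on samples that are not live.

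To compute $\tau$, we evaluate $P$ and the affine map $z_{t+1}$ on $m^m$ cells and solve $m$ linear feasibility problems of constant size. Such a problem is solved by a program of constant length, for example by Fourier--Motzkin elimination. So $\tau$ is $O(T_t+s)$-simple, and hence $T_{t+1}$-simple.

\paragraph{Choosing the sub-board}
By Lemma~\ref{lem:random} and averaging, there are a block $\xi$, with direction $\ell=\mathrm{dir}_t(\xi)$, and a value of $u_\ell$, such that $\tau=\ell$ on a fraction at least $\nu/(2m)$ of the samples with these values. They define a board of level $t+1$. Write its cells as $(u,v)$, where $u=(u_i)_{i\ne\ell}$ and $v=v_\ell$.

For each $i\ne\ell$ and each $u_i\in[n]$, choose a list $V_i(u_i)\in[n]^m$ independently and uniformly. Let $G(u,v)$ be the tuple of the $m^{m-1}$ old cells inside the new cell $(u,v)$ whose offsets are taken from these lists. Define
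\[
K(u,v)=\conv\{z(a)\mid a\in G(u,v)\}
\]
if all these cells are live, and $K(u,v)=\emptyset$ otherwise.

A uniformly random $u$, the lists $V_i(u_i)$, and uniformly random $v_1,\dots,v_m$ form a uniformly random sample with the given $\xi$ and $u_\ell$. If $\tau=\ell$ on this sample, then $K(u,v_1),\dots,K(u,v_m)$ have a common point. So we can fix all the lists in such a way that these sets intersect with probability at least $\nu/(2m)$ over $u,v_1,\dots,v_m$. Apply Lemma~\ref{lem:frac} for each $u$. We obtain points $c(u)\in\R^{m-1}$ such that
\begin{equation}\label{eq:live}
c(u)\in K(u,v)
\end{equation}
for a fraction at least $\nu/(2m^2)=\mu_{t+1}$ of the new cells. These are the new live cells.

\paragraph{The new states}
If \eqref{eq:live} is true, then some convex combination $\bp$ of the states $P(a)$, $a\in G(u,v)$, satisfies $z_{t+1}(\bp)=c(u)$. Each of these states lies in $C_t(\core(u,v))$, and so does $\bp$. Therefore
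\[
P'(u,v):=\big(\bp,\ \sigma_{t+1}(c(u))\big)\in C_{t+1}(\core(u,v)).
\]

It remains to check that $P'$ is simple. For each of the $m^{m-1}$ cells $a$ in $G(u,v)$, the index $a_i$ depends only on the $i$th index of the new cell. So $\varphi_i(a_{-i})$ does not depend on the $i$th new index, and it can be stored in the $i$th new table. The vectors $c(u)$ and $\sigma_{t+1}(c(u))$ do not depend on $v$, and we store them in the $\ell$th table, along with the coefficients of $z_{t+1}$. The new program runs the old one $m^{m-1}$ times, tests \eqref{eq:live} and finds the convex coefficients by solving a linear feasibility problem of constant size, and forms $\bp$. The table width and the program length are $O(T_t+s)$, which is at most $T_{t+1}$.
\end{proof}

\subsection{Completing the Proof}

\begin{proposition}\label{prop:tiles}
No network of arity $m-1$ with at most $s$ gates has $\Nc(\core(a))\subseteq(0,\infty)$ for all positive tiles $a$ and $\Nc(\core(a))\subseteq(-\infty,0)$ for all negative tiles $a$.
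\end{proposition}

\begin{proof}
Pad the network to $s$ gates. Lemma~\ref{lem:step} gives a position at time $s$. Map a cell of its board to $0$ if it is not live, to $1$ if the output function is positive on $P(a)$, and to $2$ otherwise. This map is $T_{s+1}$-simple and is nonzero on a fraction at least $\mu_s$ of the cells. By Lemma~\ref{lem:random}, it differs from the label at some live cell $a$. The output on $P(a)$ is a point of $\Nc(\core(a))$ that violates the required inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $s\ge1$, scale the tiling for $s$ onto the cube $[2\cdot4^{-s},3\cdot4^{-s}]^m$. A unit cell then has edge length $h_s=4^{-s}/q_s$. An affine change of the input does not affect Proposition~\ref{prop:tiles}.

Take the function that is $1$ on positive tiles, $-1$ on negative tiles, and $0$ outside the cube. Convolve it with a fixed smooth probability kernel, scaled to have support in $[-h_s/4,h_s/4]^m$, and call the result $f_s$. Then $f_s=\pm1$ on the cores, the supports of the $f_s$ are disjoint, and the derivatives of $f_s$ of order $j$ are $O_j(h_s^{-j})$. Since $h_s\le4^{-s}$, the function
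\[
f=\sum_{s\ge1}h_s^{\,s}f_s
\]
is $C^\infty$, and it equals $\pm h_s^s$ on the cores of the $s$th tiling.

If $\delta<h_s^s$, then a network that $\delta$-convex approximates $f$ has more than $s$ gates, by Proposition~\ref{prop:tiles}. By \eqref{eq:size}, $h_s^{-s}\le2^{2^{O(s)}}$. So we can take $s=\Omega(\log\log(1/\delta))$.
\end{proof}

\section{Provably Robust Neural Networks}\label{sec:robust}

We treat a real-valued network as a binary classifier with threshold $1/2$. Let $B_\epsilon(\bx)$ be the $\ell_\infty$-ball of radius $\epsilon$ around $\bx$, intersected with $[0,1]^m$. A classifier $f$ is \emph{$\epsilon$-robust at $\bx$ with margin $\gamma$} if $f\ge\frac12+\gamma$ on all of this ball, or $f\le\frac12-\gamma$ on all of it. A network $N$ is \emph{$\epsilon$-provably robust at $\bx$ with polyhedra} if $\Nc(B_\epsilon(\bx))$ lies strictly on one side of $1/2$.

\citet{wang22} used the IUA theorem to show that provably robust networks exist. With polyhedra, they can also be small and easy to find.

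\begin{theorem}[Constructing provably robust networks]\label{thm:robust}
Given a rational ReLU network $f$ and $\gamma\in(0,1)$, we can construct, in time polynomial in the bit length of $f$ and in $\log(1/\gamma)$, a ReLU network $N$ with the following property. For all $\bx$ and $\epsilon$ such that $f$ is $\epsilon$-robust at $\bx$ with margin $\gamma$,
\begin{enumerate}
\item $N$ gives $\bx$ the same class as $f$, and
\item $N$ is $\epsilon$-provably robust at $\bx$ with polyhedra.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:compile} with $\delta=\gamma/2$. The set $B_\epsilon(\bx)$ is a box. If $f\ge\frac12+\gamma$ on it, then $\Nc(B_\epsilon(\bx))\subseteq[\frac12+\frac\gamma2,\infty)$, and this set contains $N(\bx)$. The other case is symmetric.
\end{proof}

The construction uses no data, and the same network serves all points and all radii.

\section{Related Work}\label{sec:related}

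\paragraph{Universal approximation with verification}
The closest results are the IUA theorems of \citet{baader20} and \citet{wang22}, which \citet{hwang25} extended to floating-point arithmetic. Since the convex semantics is at least as precise as intervals, the real-valued theorems already imply that convex approximators exist. Theorem~\ref{thm:pua} reduces their size from exponential to polynomial. \citet{mirman22} showed that interval analysis of ReLU networks cannot be complete even for a simple one-dimensional data set, and \citet{baader24} showed that single-neuron relaxations cannot be exact for some simple multivariate piecewise linear functions. These negative results concern ReLU and particular relaxations. Theorem~\ref{thm:lower} allows all activations and the most precise convex domain.

\paragraph{Convex relaxations}
\citet{salman19} identified the precision barrier of single-neuron relaxations, and \citet{singh19b} proposed joint transformers to get past it. \citet{mao24} show that multi-neuron relaxations remain incomplete. For a relaxation that treats a whole layer jointly, they also state a completeness result, obtained by widening the layers so that they carry the input. Our semantics handles one neuron at a time and retains every variable in any case. Example~\ref{ex:loss} shows that retaining the input is not enough in this setting. Theorem~\ref{thm:lower} makes no claim about branch and bound, semidefinite relaxations, or relaxations with overlapping groups of neurons.

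\paragraph{Superpositions}
\citet{maiorov99} and \citet{yarotsky21} give activations for which networks of fixed size are pointwise universal. \citet{vitushkin54} used a counting argument to show that superpositions of fewer variables fail when the components must be as smooth as the target. We also count, but we place no condition on the components; the restriction comes from the way they are analyzed. \citet{hrubes13} posed a related question for monotone functions, namely whether they are superpositions of monotone functions of two variables. \citet{hrubes18} studied its finite version for monotone real circuits.

\paragraph{Computing with uncertain bits}
Fractional bits resemble the metastable values of hardware design. Lemma~\ref{lem:circuit} is similar in spirit to the use of repeated reads from masking registers by \citet{friedrichs18}. In our setting, new mixtures may form before every neuron, including the neurons that detect mixtures. The undecided mass $\omega$ is what deals with this.

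\section{Conclusion}\label{sec:conclusion}

We have shown that every ReLU network can be rewritten in polynomial time so that the polyhedra domain is almost exact on all boxes. We have also shown that no convex domain admits universal approximators of fixed size, even with arbitrary gates of $m-1$ variables. Three questions remain open. The first is the true dependence on $\delta$ for arbitrary gates, where our lower bound is doubly logarithmic and our upper bound is polylogarithmic. The second is whether the PUA theorem extends from boxes to all convex input sets. The third is whether it holds for bounded activations such as the sigmoid, since our construction relies on the positive homogeneity of ReLU.

\end{document}
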